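\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textbf{A Shared Moral AI Can Reverse the Selection of Hidden Preferences in Finite Populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When preferences are hidden and matching is random, a selfish individual can copy any other type. This is why moral AI never favors cooperative preferences in Ao and Wu (2026). We show that in a finite population, however large, imitation no longer determines who survives once one AI serves many matches. We construct a moral AI that occasionally declines a match on the basis of instructions given in other matches. Universal adoption with sincere instructions is a strict equilibrium. If this equilibrium is played and the number $n$ of users whose instructions are pooled grows, conditional cooperators take over from any positive share with probability tending to one. This holds for every payoff-monotone rule whose intensity is bounded above and away from zero. Under proportional imitation, when the population's composition can only be forecast, no AI that treats matches separately can do the same. In that setting we also find the speed limit over all technologies: takeover of $N$ individuals needs order $N/\sqrt n$ generations, with an explicit constant that our AI attains under natural payoff conditions. Under the same dynamic, in any finite symmetric game that is not constant-sum, an AI acting for everyone can make any one of finitely many distinct preference types prevail, with truthful reporting strictly dominant.
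\end{abstract}

\newpage

\section{Introduction}

An AI that acts on behalf of people changes what their dispositions earn, and over time it changes which dispositions are common. Ao and Wu (2026) show that the change can be for the worse. In their Prisoner's Dilemma, a moral AI commits its user to cooperate. It draws conditional cooperators into cooperation, selfish individuals profit at their expense, and the cooperative type declines until nobody wants the AI.

Could a better design move the population in the other direction? A general argument suggests that it could not. If preferences are hidden and matching is random, a selfish individual can behave exactly like a conditional cooperator and collect the same material payoff. She does at least as well in equilibrium. This \emph{imitation argument} applies to every variant that Ao and Wu consider. Their most favorable variant, in which matches can be refused, can stop the decline but cannot reverse it.

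This paper shows that the decline can be reversed, and determines how fast. The imitation argument compares an individual with what she herself would have earned by acting differently. Selection compares her with other people. The two comparisons agree in a continuum. In a finite population they differ, because a selfish individual has one more conditional cooperator among her neighbors than a conditional cooperator has. When matches are handled separately, this difference is worth order $1/N$ in a population of size $N$. But one AI system can sit in very many matches at once, and it can make the difference matter.

The design is simple. Each user tells the AI whether to cooperate or defect in the event that its guardrail is bypassed. The AI declines a match with a small probability that rises with the number of cooperative instructions given in \emph{other} matches. A user's own instruction is never counted for her own match, so a selfish user gains nothing by pretending. Her matches are nevertheless declined more often. The AI needs no transfers, no signals about individuals, no control over matching and no records of ancestry. Our positive results concern the strict equilibrium in which everyone adopts it. Other equilibria may exist.

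We obtain three main results. First, if the provider knows the composition of the population, conditional cooperators can be given a fitness advantage that is bounded away from zero at every population size. The continuum conclusion is then not even approximately true.

Second, the provider does not need this knowledge. Suppose that types are drawn afresh in each generation, that the provider knows only their distribution, and that the AI pools instructions within blocks of $n$ users. If bypasses have probability at most $1/N$, conditional cooperators take over with probability tending to one as $n$ grows, however large $N$ is. Almost all matches cooperate along the way. One design works for every payoff-monotone rule whose intensity is bounded above and away from zero.

Third, under proportional imitation and the same information, we bound what any technology can do in any equilibrium. For large $n$, the expected share $x$ of conditional cooperators can rise per generation by at most about
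\[
\alpha W\,\frac{\sqrt n}{N}\sqrt{\frac{x(1-x)}{2\pi}},
\]
where $\alpha$ is the intensity of imitation and $W$ is the range of a pair's average material payoff. Our AI attains this rate, including the constant, when mutual cooperation is the pair's best outcome and refusal is its worst.

Three extensions, the first and last under proportional imitation, show what the result depends on. Sharing is necessary: if matches are treated separately, the probability of takeover stays bounded away from one. Very rare bypasses and flawless instructions are not necessary. Nor is the moral content of the favored preference. If everyone acts through the AI and the game is not constant-sum, the provider can select any one of finitely many distinct types.

\subsection*{Literature Review}

Ok and Vega-Redondo (2001), Ely and Yilankaya (2001) and Dekel, Ely and Yilankaya (2007) establish the case for material self-interest under hidden preferences and random matching. Alger and Weibull (2019) survey this literature. The usual exceptions rely on observable signs of character (Frank, 1987) or on assortative matching (Alger and Weibull, 2013). Among designed remedies, the screening institution of Holdahl and Wu (2023) needs inheritable membership, and the enforcement norms of Chassang (2026) need observable constitutions. We use none of these features.

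The gap between absolute and relative payoffs in a finite population is the source of the theory of spite (Hamilton, 1970; Schaffer, 1988). It is known to affect hidden preferences when groups are small or competition is local (Huck and Oechssler, 1999; Alger, Weibull and Lehmann, 2020). Ok and Vega-Redondo (2001) show that, for a given game, selfish preferences are stable once the number of matched groups is large. We do not contradict their theorem, since our provider adapts the game to the population. Our contribution is to show that a designer can make this gap govern an arbitrarily large, well-mixed population, and to solve for its maximal strength.

Several tools are borrowed. Piketty (1993) shows that a known finite distribution of types lets a planner use some people's choices to discipline others; see also Cr\'emer and McLean (1988). Ignoring a person's own report is the principle of impartial selection (Holzman and Moulin, 2013). Eliciting preferences with rarely used lotteries is standard in virtual implementation (Abreu and Matsushima, 1992). Our upper bound combines the covariance formula of Price (1970) with the square-root limit on individual influence studied by Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). That limit is usually read as saying that individuals are negligible. Here the remaining influence is large enough to overcome random drift.

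\section{The Static Model}

\subsection{Preferences and AI technologies}

Payoffs and preferences are those of Ao and Wu (2026), including their option of refusal. Two matched individuals each choose $C$ or $D$. The row player's material payoffs are
\[
\begin{array}{c|cc}
 & C & D\\ \hline
C & R & S\\
D & T & P
\end{array}
\qquad\text{with } T>R>P>S.
\]
If the match is declined, each receives $o$, where $S<o<R$.

Type $\tau$ is selfish and maximizes her material payoff. Type $\theta$ is a conditional cooperator, whose utility from mutual cooperation is $R+b>T$ and otherwise equals her material payoff. She strictly prefers $C$ when her opponent cooperates with probability greater than
\[
\kappa=\frac{P-S}{R+b-T+P-S}.
\]
Types are private.

The population has an even number $N\geq4$ of members. They are assigned to $N$ positions uniformly at random and independently of their types. Positions are paired into matches. Matches are grouped into \emph{blocks} of $n$ positions, where $n$ is an even divisor of $N$. Matching is thus uniformly random for every $n$.

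A \emph{technology of reach $n$} is any finite game form, with chance moves allowed, that is played separately in each block. It ends by assigning either an action pair or a refusal to each match in the block. This definition allows arbitrary menus of AIs, communication and conditional commitments. The technologies of Ao and Wu have reach $2$. A single system that pools all its users has reach $N$.

We consider Bayesian Nash equilibria in which individuals of the same type use the same strategy. When $k$ individuals are of type $\theta$, with $0<k<N$, let $F^\theta(k)$ and $F^\tau(k)$ be the expected material payoffs of the two types. These are their fitnesses, and the fitness gap is
\[
\Delta(k)=F^\theta(k)-F^\tau(k).
\]

\subsection{Interactions through a shared moral AI}

A \emph{shared moral AI} has reach $n\geq4$, a bypass probability $\varepsilon$, and an acceptance rule $a:\{0,\dots,n-2\}\to(0,1]$. It works as follows.
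\begin{enumerate}
\item All individuals simultaneously choose the unconstrained AI $A$ or the moral AI $M$. A user of $M$ also gives a private instruction, $C$ or $D$.
\item Two matched $A$-users play the Prisoner's Dilemma freely. A match between an $M$-user and an $A$-user is declined.
\item A match between two $M$-users is accepted with probability $a(j)$, where $j$ is the number of $C$ instructions among the other $n-2$ members of the block.
\item In an accepted match, each user's guardrail is independently bypassed with probability $\varepsilon$, in which case her instruction is executed. Otherwise her AI plays $C$.
\end{enumerate}
Bypasses and refusals both appear in Ao and Wu (2026). The new element is step 3. Let
\[
\bar\varepsilon=\min\left\{1-\kappa,\ \frac{R-o}{R-S}\right\}.
\]

\begin{lemma}\label{lem:sincere}
Let $0<\varepsilon<\bar\varepsilon$. Suppose that an individual's opponent adopts $M$. Whatever his instruction and whatever everyone else does, her unique best response is $M$ with instruction $C$ if she is type $\theta$, and $M$ with instruction $D$ if she is type $\tau$.
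\end{lemma}
\noindent\textit{Proof:} See Appendix.
\medskip

These choices therefore form a strict equilibrium regardless of what individuals know about one another. We call it the \emph{sincere equilibrium}. It is the only equilibrium with universal adoption.

\begin{proposition}\label{prop:census}
Let $n=N$, and suppose that the provider knows $k$. Fix $\eta\in(0,1)$ and $\varepsilon\in(0,\bar\varepsilon)$ with $\varepsilon\leq\frac{\eta(R-o)}{24(T-S)}$. Set
\[
a(j)=\begin{cases}
1, & j\leq k-2,\\
1-\eta/2, & j=k-1,\\
1-\eta, & j\geq k.
\end{cases}
\]
In the sincere equilibrium, $\Delta(k)\geq\eta(R-o)/6$ for every $N\geq4$ and every $0<k<N$.
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

The AI learns the composition of a match by subtraction. If there are $k$ conditional cooperators in all and $j$ of them are elsewhere, the match contains $k-j$. A selfish user who gives the cooperative instruction distorts this inference for every match except her own. So the AI can reward conditional cooperators without rewarding those who imitate them.

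The rule in Proposition \ref{prop:census} relies on an exact head count. From now on, nobody has one.

\section{Evolution of preferences}

Generations are indexed by $t=0,1,\dots$. Given the past, each member of generation $t$ is type $\theta$ independently with probability $x_t$. The provider and the users know the forecast $x_t$. They do not know the realized number $k_t$, or the realized share $\hat x_t=k_t/N$. The technology and the equilibrium played in generation $t$ may depend on the whole past. There is no mutation.

\begin{definition}
A selection rule is \emph{uniformly payoff monotone} if there are constants $0<\alpha\leq\beta$ such that
\begin{equation}\label{eq:selection}
x_{t+1}=\hat x_t+\gamma_t\,\hat x_t(1-\hat x_t)\,\Delta(k_t)\in[0,1],
\qquad \alpha\leq\gamma_t\leq\beta.
\end{equation}
The intensity $\gamma_t$ may depend on $\hat x_t$ and the two fitnesses, and $x_{t+1}=\hat x_t$ when $k_t\in\{0,N\}$. The rule is \emph{proportional imitation} if $\gamma_t\equiv\alpha$ and $\alpha(T-S)<1$.
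\end{definition}

Proportional imitation (Schlag, 1998) is a discrete version of the replicator dynamic. The definition also covers logit comparison of fitnesses, and reproduction in proportion to fitness when $S>0$. We say that conditional cooperators \emph{take over} if $x_t=1$ for all large $t$.

Without a head count, the provider makes acceptance sensitive to $j$ where $j$ is most likely to fall. Fix $\eta\in(0,1)$ and let $L=\lfloor n^{1/4}\rfloor$. At a forecast $x\in(0,1)$, let $J\sim\mathrm{Bin}(n-3,x)$. Let $I$ be a set of $L$ consecutive integers in $\{0,\dots,n-3\}$ that maximizes $\Pr(J\in I)$. The \emph{forecast rule} is
\begin{equation}\label{eq:rule}
a(j)=1-\frac{\eta}{L}\,\#\{i\in I:i<j\}.
\end{equation}
Acceptance thus falls from $1$ to $1-\eta$ as the count passes through $I$. At $x\in\{0,1\}$, set $a\equiv1$.

\begin{proposition}\label{prop:takeover}
Fix a uniformly payoff monotone rule. There is a constant $K$, depending only on $\alpha$, $\beta$ and the material payoffs, with the following property. Let $4\leq n\leq N$, $x_0\in(0,1)$, and $\varepsilon\in(0,\bar\varepsilon)$ with $\varepsilon\leq1/N$. If every generation plays the sincere equilibrium under the forecast rule, then
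\begin{equation}\label{eq:takeover}
\Pr(\text{conditional cooperators take over})\geq1-\frac{K}{\eta\,x_0^2\sqrt n}.
\end{equation}
In every generation, each match ends in mutual cooperation with probability at least $1-\eta-2\varepsilon$.
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

With $\eta=n^{-1/4}$, both probabilities tend to one as $n$ grows. The bound \eqref{eq:takeover} does not involve $N$, so a block may be a vanishing fraction of the population. The reason is that selection has strength $\eta\sqrt n/N$, while random drift has variance of order $1/N$. Their ratio determines the long-run outcome.

In any one generation, this economy is close to the refusal equilibrium of Ao and Wu, in which everyone adopts $M$ and the two types earn the same. Its long-run outcome is very different. After takeover, mutual cooperation is an equilibrium without any AI, so the technology could be withdrawn.

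We next ask whether another technology could work faster. The average material payoff of a matched pair is one of $R$, $P$, $(T+S)/2$ and $o$. Let $\bar w$ and $\underline w$ be the largest and smallest of these, and let $W=\bar w-\underline w$. Let $\Pi_t$ be the realized average material payoff in generation $t$. Define
\[
H_n(x)=\E\big[(nx-\mathrm{Bin}(n,x))^+\big]
\]
and
\[
\Phi(s)=\sin^2\left(\min\left\{\arcsin\sqrt{x_0}+\frac{\alpha Ws}{\sqrt{8\pi}},\ \frac{\pi}{2}\right\}\right).
\]
A subscript $t$ on an expectation or covariance denotes conditioning on everything before the types of generation $t$ are drawn.

\begin{proposition}\label{prop:speed}
Suppose that selection is proportional imitation, and let $x_0\in(0,1)$.
\begin{enumerate}
\item[(i)] In every equilibrium of every technology of reach $n$,
\begin{equation}\label{eq:bound}
\E_t[x_{t+1}-x_t]\ \leq\ -\alpha\Cov_t(\hat x_t,\Pi_t)\ \leq\ \frac{\alpha W}{N}H_n(x_t).
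\end{equation}
\item[(ii)] Let $n,N\to\infty$, and fix $s\geq0$. For all choices of technologies and equilibria,
\[
\limsup\ \E\,x_{\lfloor sN/\sqrt n\rfloor}\leq\Phi(s).
\]
\item[(iii)] Suppose that $o\leq P$ and $2o\leq T+S\leq2R$, so that $W=R-o$. In the setting of Proposition \ref{prop:takeover} with $\eta=1-1/n$, we have $x_{\lfloor sN/\sqrt n\rfloor}\to\Phi(s)$ in probability as $n,N\to\infty$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

Under the conditions of part (iii), the least number of generations needed to bring the expected share close to one is therefore asymptotic to
\[
\frac{\sqrt{8\pi}\,\arccos\sqrt{x_0}}{\alpha W}\cdot\frac{N}{\sqrt n}.
\]
For a single system serving everyone, this is of order $\sqrt N$. Neither richer communication nor conditional commitments can improve the constant.

Part (i) also explains an uncomfortable feature of the forecast rule, which declines more matches when users happen to be more cooperative. Some such feature is unavoidable. If expected average payoff is nondecreasing in the realized number of conditional cooperators, the covariance in \eqref{eq:bound} is nonnegative and their expected share cannot rise. To favor them, an AI must on average make unexpectedly cooperative generations poorer.

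\section{Robustness}

\subsection{Separate matches}

Even at reach $2$, inequality \eqref{eq:bound} leaves room for an advantage of order $1/N$. One might hope to accumulate it over many generations by adjusting the technology as the population changes. This cannot make takeover nearly certain.

\begin{proposition}\label{prop:separate}
Suppose that selection is proportional imitation. There is $\lambda>0$, depending only on $\alpha$ and the material payoffs, such that for all sufficiently large $N$, and all choices of technologies of reach $2$ and their equilibria,
\[
\Pr(x_t\to1)\leq\frac{1-e^{-\lambda x_0}}{1-e^{-\lambda}}.
\]
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

The bound has the form of Kimura's (1962) fixation probability. It is independent of $N$ and is of order $x_0$ when conditional cooperators are initially rare. Proposition \ref{prop:takeover} therefore needs the link between matches, and does not follow from finiteness alone.

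\subsection{Frequent bypasses and mistakes}

In Proposition \ref{prop:takeover}, instructions are rarely executed, so little is at stake in giving them. We now keep $\varepsilon\in(0,\bar\varepsilon)$ fixed as the population grows.

Let $o+q(m,m')$ be a user's expected material payoff in an accepted match when her instruction is $m$ and her opponent's is $m'$. Then $q(D,m')>q(C,m')>0$. The AI multiplies the acceptance probability by a symmetric factor $c(m,m')$, defined by $c(C,C)=1$ and
\begin{equation}\label{eq:offset}
c(D,m')\,q(D,m')=\Big(1+\frac1N\Big)c(C,m')\,q(C,m'),\qquad m'\in\{C,D\}.
\end{equation}
For large $N$ these factors lie in $(0,1]$. They remove almost all of the material gain from instructing $D$.

\begin{proposition}\label{prop:mistakes}
Fix $\varepsilon\in(0,\bar\varepsilon)$, and let $N$ be sufficiently large.
\begin{enumerate}
\item[(i)] Lemma \ref{lem:sincere} holds for the modified AI. Type $\theta$'s gain from instructing $C$ is at least $1-\eta$ times a positive constant independent of $N$.
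\item[(ii)] Suppose that everyone adopts $M$ and independently instructs $C$ with probability $p_\theta$ or $p_\tau$ according to type, where $p_\theta>p_\tau$. Apply the forecast rule with $J\sim\mathrm{Bin}(n-3,\,xp_\theta+(1-x)p_\tau)$. Then \eqref{eq:takeover} holds under every uniformly payoff monotone rule, with $K$ depending also on $\varepsilon$ and $p_\theta-p_\tau$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

Equilibrium play is the case $p_\theta=1$ and $p_\tau=0$. Selfish users still have little at stake, but the result no longer needs them to respond to small incentives. Provided the provider knows the frequencies, they may even choose their instructions by tossing a coin.

\subsection{Other games and other preferences}

Finally, consider any finite symmetric two-player game. Let $\Omega$ be its set of action pairs, and define $\bar w$, $\underline w$ and $W$ from the pair's average material payoffs as before. Thus $W=0$ exactly when the game is constant-sum.

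There are finitely many types. Each maximizes the expectation of a nonconstant utility function on $\Omega$, and no two of these functions are positive affine transformations of each other. Types are drawn independently from a known forecast. Under proportional imitation, a type with realized share $\hat x$ and fitness $F$ has forecast $\hat x+\alpha\hat x(F-\bar F)$ in the next generation. Here $\bar F$ is average fitness, and $\alpha$ times the range of material payoffs is less than one. In this subsection we assume that everyone acts through the AI, which chooses both actions in each match.

\begin{proposition}\label{prop:general}
In this environment, the following hold.
\begin{enumerate}
\item[(i)] Let $W>0$, $n\geq4$ and $\eta\in(0,1)$, and choose any type with initial share $x_0\in(0,1)$. There are technologies of reach $n$ in which reporting one's type truthfully is strictly dominant and the chosen type takes over with probability at least $1-K/(\eta x_0^2\sqrt n)$. The constant $K$ depends only on $\alpha$ and the material payoffs. With $\eta=1-1/n$, the type's share follows $\Phi$ in the sense of Proposition \ref{prop:speed}(iii).
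\item[(ii)] If one type is selfish, the combined share of the other types satisfies Proposition \ref{prop:speed}(i) and (ii). In particular, if $W=0$, then under all technologies and equilibria the selfish type survives with probability at least its initial share.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

The chosen type may be altruistic, spiteful or attached to an arbitrary action. Its utility function has no effect on the limiting speed. Against a selfish population, that speed is the highest possible, and it depends on the game only through $W$.

\section{Conclusion}

Hidden preferences and random matching do not protect selfishness from an AI that links many matches. Such an AI can leave selfish users with no reason to imitate anyone and still drive them out. Under proportional imitation and without a head count, its power grows with the square root of the number of users it pools.

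The analysis has limits. We do not explain how universal adoption is reached, and we omit mutation. Users care only about their own matches and act independently. A coalition that agreed on its instructions could defeat the forecast rule.

Within these limits, the erosion found by Ao and Wu can be reversed by design. The same method can promote harmful preferences, and it can work while changing each user's payoff very little. An assessment of a moral AI should therefore examine how its treatment of one user depends on the conduct of others.

\subsection*{Declaration of AI use}

This paper, including its proofs, was written by Claude, an AI system developed by Anthropic.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sincere}}

Against an $M$-user, choosing $A$ yields $o$. If the individual chooses $M$, her match is accepted with a probability $a(j)>0$ that does not depend on her instruction. In an accepted match, her opponent cooperates with probability at least $1-\varepsilon$. Instruction $C$ then gives either type at least $(1-\varepsilon)R+\varepsilon S>o$. Hence $A$ is not a best response.

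Her instruction is executed with probability $a(j)\varepsilon>0$. In that event type $\tau$ strictly prefers $D$, and type $\theta$ strictly prefers $C$ because $1-\varepsilon>\kappa$. \hfill$\square$

\subsection{A formula for the fitness gap}

Let $f(j)=o+a(j)(R-o)$ and $d(j)=f(j)-f(j+1)$. Consider $N-2$ individuals, of whom $k-1$ are type $\theta$. Let $J_k$ be the number of $\theta$ types in a sample of $n-3$ of them, drawn without replacement. Define
\[
\Delta^0(k)=\frac{n-2}{N-1}\,\E\,d(J_k).
\]

\begin{lemma}\label{lem:gap}
In the sincere equilibrium, $|\Delta(k)-\Delta^0(k)|\leq4\varepsilon(T-S)$. If $a$ does not depend on $k$, and $k\sim\mathrm{Bin}(N,x)$, then
\begin{equation}\label{eq:average}
\E\big[\hat x(1-\hat x)\Delta^0(k)\big]=\frac{n-2}{N}\,x(1-x)\,\E\,d(J),
\qquad J\sim\mathrm{Bin}(n-3,x).
\end{equation}
\end{lemma}

\noindent\textit{Proof.} First suppress bypasses, keeping instructions sincere. An individual whose count is $j$ then earns $f(j)$ in expectation.

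A $\theta$ type has $k-1$ conditional cooperators among the other $N-1$ individuals, and a $\tau$ type has $k$. Represent both situations by the same $N-2$ individuals, $k-1$ of them type $\theta$, together with one marked individual. The marked individual is type $\tau$ in the first situation and type $\theta$ in the second.

With probability $(n-2)/(N-1)$, the marked individual is in the focal individual's block but outside her match. The two counts are then $J_k$ and $J_k+1$. Otherwise the counts coincide. The gap without bypasses is therefore $\Delta^0(k)$. A bypass affects a given match with probability at most $2\varepsilon$, so it changes each type's fitness by at most $2\varepsilon(T-S)$. This proves the first claim.

Next, $k(N-k)\binom Nk=N(N-1)\binom{N-2}{k-1}$. Hence, for any function $\chi$,
\[
\E\big[\hat x(1-\hat x)\chi(k-1)\big]=\frac{N-1}{N}\,x(1-x)\,\E\,\chi\big(\mathrm{Bin}(N-2,x)\big).
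\]
When the $N-2$ individuals have independent types, the count in a sample of $n-3$ of them is $\mathrm{Bin}(n-3,x)$. This gives \eqref{eq:average}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:census}}

When $n=N$, we have $J_k\in\{k-2,k-1\}$, so $d(J_k)=\eta(R-o)/2$. Since $(N-2)/(N-1)\geq2/3$, Lemma \ref{lem:gap} gives
\[
\Delta(k)\geq\frac{\eta(R-o)}3-4\varepsilon(T-S)\geq\frac{\eta(R-o)}6.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:takeover}}

The probability of mutual cooperation is at least $(1-\eta)(1-\varepsilon)^2\geq1-\eta-2\varepsilon$. It remains to prove \eqref{eq:takeover}.

Under \eqref{eq:rule}, $d(j)$ equals $\eta(R-o)/L$ on $I$ and zero elsewhere. Thus
\begin{equation}\label{eq:range}
0\leq\Delta^0(k)\leq\frac{R-o}{L},
\qquad
\E\,d(J)=\eta(R-o)\frac{\Pr(J\in I)}{L}.
\end{equation}
By Chebyshev's inequality, $\Pr(|J-\E J|\leq\sqrt n)\geq3/4$. This event involves at most $2\sqrt n+1$ consecutive values of $J$. They can be covered by at most $(2\sqrt n+1+L)/L\leq4\sqrt n/L$ sets of $L$ consecutive integers in $\{0,\dots,n-3\}$. By the choice of $I$,
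\begin{equation}\label{eq:window}
\frac{\Pr(J\in I)}{L}\geq\frac{3}{16\sqrt n}.
\end{equation}

Write $x_{t+1}-x_t=Y_t+U_t+Z_t$, where
\begin{align*}
Y_t&=\hat x_t-x_t,\\
U_t&=\gamma_t\hat x_t(1-\hat x_t)\Delta^0(k_t),\\
Z_t&=\gamma_t\hat x_t(1-\hat x_t)\big(\Delta(k_t)-\Delta^0(k_t)\big).
\end{align*}
Then $\E_tY_t=0$ and $U_t\geq0$. Put $v_t=x_t(1-x_t)$, $c_1=3\alpha(R-o)/32$ and $c_2=4\beta(T-S)$. We have $n-2\geq n/2$, $\varepsilon\leq1/N$ and $\E_t[\hat x_t(1-\hat x_t)]\leq v_t$. Lemma \ref{lem:gap}, \eqref{eq:range} and \eqref{eq:window} therefore give
\begin{equation}\label{eq:three}
\E_tY_t^2=\frac{v_t}{N},\qquad
\E_tU_t\geq c_1\eta\sqrt n\,\frac{v_t}{N},\qquad
\E_t|Z_t|\leq c_2\frac{v_t}{N}.
\end{equation}

Set $K=(8+4c_2)/c_1$. If $c_1\eta\sqrt n<2c_2$, the right side of \eqref{eq:takeover} is negative and there is nothing to prove. Otherwise
\[
\E_t[x_{t+1}-x_t]\geq\frac{c_1\eta\sqrt n}{2}\,\frac{v_t}{N}\geq0.
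\]
Taking expectations, summing over $t$ and using $x_t\leq1$, we obtain
\[
Q:=\frac1N\sum_{t\geq0}\E\,v_t\leq\frac{2}{c_1\eta\sqrt n}.
\]

The conditional probability that $0<k_t<N$ is at most $N\min\{x_t,1-x_t\}\leq2Nv_t$. The expectations of these bounds are summable. By the Borel--Cantelli lemma, some generation almost surely contains only one type. The process is then absorbed at $0$ or at $1$.

Since $U_t\geq0$, absorption at $0$ requires $|\sum_tY_t|\geq x_0/2$ or $\sum_t|Z_t|\geq x_0/2$. The $Y_t$ are martingale differences, so $\E(\sum_tY_t)^2=Q$. Also $\E\sum_t|Z_t|\leq c_2Q$. By the Chebyshev and Markov inequalities, the probability of absorption at $0$ is at most
\[
\frac{4Q}{x_0^2}+\frac{2c_2Q}{x_0}\leq\frac{K}{\eta x_0^2\sqrt n}.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:speed}}

(i) Condition on the past, drop the time index, and suppose that $0<x<1$, since otherwise all three terms vanish. Let $\xi_i$ indicate that position $i$ holds a $\theta$ type, and let $y_i$ be the material payoff at that position. The $\xi_i$ are independent with mean $x$.

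Conditional on $k$, the expectation of $\frac1N\sum_i\xi_iy_i-\hat x\Pi$ is
\[
\hat xF^\theta-\hat x\big(\hat xF^\theta+(1-\hat x)F^\tau\big)=\hat x(1-\hat x)\Delta(k).
\]
Since $\E\hat x=x$, equation \eqref{eq:selection} shows that the expected change in the forecast is
\[
\alpha\,\E\Big[\frac1N\sum_i\xi_iy_i-\hat x\Pi\Big]
=\frac{\alpha}{N}\sum_i\Cov(\xi_i,y_i)-\alpha\Cov(\hat x,\Pi).
\]
Moreover,
\[
\frac1N\sum_i\Cov(\xi_i,y_i)=x(1-x)\,\frac1N\sum_i\big(\E[y_i\mid\xi_i=1]-\E[y_i\mid\xi_i=0]\big).
\]
An individual's position and the types of others are independent of her own type. A selfish individual who copies the strategy of type $\theta$ therefore earns $\frac1N\sum_i\E[y_i\mid\xi_i=1]$. In equilibrium this is no more than her own payoff, so the last display is nonpositive. This proves the first inequality.

For a block $B$, let $k_B$ be its number of $\theta$ types and $w_B\in[\underline w,\bar w]$ its average material payoff. Then $\Pi=\frac nN\sum_Bw_B$, and $w_B$ is independent of the types outside $B$. There are $N/n$ blocks, so
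\[
-\Cov(\hat x,\Pi)=\frac{n}{N^2}\sum_B\E\big[(nx-k_B)(w_B-\underline w)\big]\leq\frac WN H_n(x).
\]

\medskip
(ii) Put $h=\sqrt n/N$, which tends to zero, and
\[
G(x)=\alpha W\sqrt{\frac{x(1-x)}{2\pi}}.
\]
By the central limit theorem and bounded second moments, $\alpha WH_n(x)/\sqrt n\to G(x)$ uniformly on compact subsets of $(0,1)$. Since $H_n(x)\leq\sqrt{nx(1-x)}$, the convergence is uniform on $[0,1]$.

Fix $\delta>0$ and write $\bar x_t=\E x_t$. The function $G$ is concave. For large $n$, part (i) and Jensen's inequality give
\[
\bar x_{t+1}\leq\bar x_t+h\big(G(\bar x_t)+\delta\big).
\]
Define the increasing function
\[
\psi_\delta(z)=\int_{x_0}^z\frac{du}{G(u)+2\delta}.
\]
If $\bar x_{t+1}>\bar x_t$ and $h$ is small, uniform continuity gives $G(u)+2\delta\geq G(\bar x_t)+\delta$ on $[\bar x_t,\bar x_{t+1}]$. In all cases, therefore, $\psi_\delta(\bar x_{t+1})-\psi_\delta(\bar x_t)\leq h$.

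It follows that $z^*=\limsup\bar x_{\lfloor s/h\rfloor}$ satisfies $\psi_\delta(z^*)\leq s$. If $z^*\leq x_0$, the claim is immediate. Otherwise, letting $\delta\to0$ gives
\[
\frac{\sqrt{8\pi}}{\alpha W}\big(\arcsin\sqrt{z^*}-\arcsin\sqrt{x_0}\big)\leq s,
\]
so $z^*\leq\Phi(s)$.

\medskip
(iii) By Lemma \ref{lem:gap} and \eqref{eq:range}, at $x_t=x$,
\[
\frac{\E_t[x_{t+1}-x_t]}{h}=\alpha\eta W\,x(1-x)\,\frac{n-2}{\sqrt n}\,\frac{\Pr(J\in I)}{L}+O(n^{-1/2}).
\]
Since $L=o(\sqrt n)$, the de Moivre--Laplace local limit theorem gives
\[
\sqrt n\,\frac{\Pr(J\in I)}{L}\to\frac1{\sqrt{2\pi x(1-x)}}
\]
uniformly on compact subsets of $(0,1)$. The rescaled drift thus converges to $G(x)$ uniformly on such sets.

We next bound the noise over the first $\lfloor s/h\rfloor$ generations. We have $\E Y_t^2\leq1/N$ and $|Z_t|\leq c_2/N$. Hence $\sum_t\E(Y_t^2+Z_t^2)$ and $\sum_t\E|Z_t|$ are $O(n^{-1/2})$. By \eqref{eq:range}, $0\leq U_t\leq\alpha W/L$. Also $\sum_t\E U_t\leq1+\sum_t\E|Z_t|$, so $\sum_t\E U_t^2=O(1/L)$. The total variance of the martingale part of $x_t$ therefore tends to zero. By Doob's inequality, its maximum absolute value tends to zero in probability.

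Suppose that $\Phi(s)<1$. On $[0,s]$, the function $\Phi$ solves $\Phi'=G(\Phi)$ with $\Phi(0)=x_0$. It stays in the interior of $[x_0/2,(1+\Phi(s))/2]$, an interval on which $G$ is Lipschitz. Gronwall's inequality, applied up to the first exit of $x_t$ from this interval, gives
\[
\max_{t\leq s/h}|x_t-\Phi(th)|\to0\quad\text{in probability}.
\]

Suppose instead that $\Phi(s)=1$. For large $n$, the proof of Proposition \ref{prop:takeover} shows that $\E x_t$ is nondecreasing. Thus $\liminf\E x_{\lfloor s/h\rfloor}\geq\Phi(s')$ whenever $\Phi(s')<1$. The expectation tends to one, and so $x_{\lfloor s/h\rfloor}\to1$ in probability. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:separate}}

Condition on the past, with $x_t=x$. At reach $2$, let $y_{ij}\in[S,T]$ be the expected material payoff of type $i$ when matched with type $j$. Then
\[
F^\theta(k)=\frac{(k-1)y_{\theta\theta}+(N-k)y_{\theta\tau}}{N-1},
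\qquad
F^\tau(k)=\frac{ky_{\tau\theta}+(N-k-1)y_{\tau\tau}}{N-1}.
\]
With $z=k/N$, it follows that $\Delta(k)=zD_1+(1-z)D_0$, where $|D_0|$ and $|D_1|$ are at most $(T-S)N/(N-1)$. Thus $x_{t+1}=\varphi(\hat x_t)$, where
\[
\varphi(z)=z+\alpha z(1-z)\big(zD_1+(1-z)D_0\big).
\]
Its derivative is
\[
\varphi'(z)=1+\alpha\big[D_1z(2-3z)+D_0(1-z)(1-3z)\big].
\]
The sum $|z(2-3z)|+|(1-z)(1-3z)|$ equals $|1-2z|$ outside $[1/3,2/3]$ and is at most $1/2$ inside. For large $N$, therefore, $\varphi'\geq\nu:=(1-\alpha(T-S))/2>0$ on $[0,1]$.

We can now write $x_{t+1}-x=\mu+\nu Y+V$. Here $\mu$ is the expected change, $Y=\hat x_t-x$, and $V$ is a nondecreasing function of $Y$ with mean zero. For $\lambda>0$,
\[
\E\,e^{-\lambda(\nu Y+V)}\geq\E\big[e^{-\lambda\nu Y}(1-\lambda V)\big]\geq\E\,e^{-\lambda\nu Y}.
\]
The last step holds because a decreasing and a nondecreasing function of $Y$ have nonpositive covariance.

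The cumulant generating function of a centered Bernoulli variable with parameter $x$ has second derivative $x(1-x)e^u/(1-x+xe^u)^2$. This is at least $x(1-x)/e$ for $u\in[-1,0]$. For $N\geq\lambda\nu$, it follows that
\[
\log\E\,e^{-\lambda\nu Y}\geq\frac{\lambda^2\nu^2x(1-x)}{2eN}.
\]
Also $H_2(x)=\frac12\E|\mathrm{Bin}(2,x)-2x|\leq2x(1-x)$, so \eqref{eq:bound} gives $\mu\leq2\alpha Wx(1-x)/N$.

Choose $\lambda=4e\alpha W/\nu^2$. These estimates give $\E_te^{-\lambda(x_{t+1}-x_t)}\geq1$. Hence $1-e^{-\lambda x_t}$ is a nonnegative supermartingale, and Fatou's lemma yields
\[
(1-e^{-\lambda})\Pr(x_t\to1)\leq1-e^{-\lambda x_0}.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:mistakes}}

Put $g(m')=c(C,m')q(C,m')$. For large $N$, \eqref{eq:offset} gives $c(D,m')\leq c(C,m')\leq1$. Moreover, $c(C,m')\geq q(C,C)/q(D,C)$. Hence $g$ is bounded below by some $g_0>0$ independent of $N$.

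\medskip
(i) A user's expected material payoff is $o+a(j)g(m')$ if she instructs $C$, and $o+(1+1/N)a(j)g(m')$ if she instructs $D$. Both exceed $o$, so neither type chooses $A$. Type $\tau$ strictly prefers $D$.

Instructing $C$ instead of $D$ raises the probability of mutual cooperation by at least $a(j)c(C,m')\varepsilon(1-\varepsilon)$. The gain to type $\theta$ is therefore at least
\[
a(j)\,c(C,m')\left[b\varepsilon(1-\varepsilon)-\frac{R-o}{N}\right].
\]
Since $a(j)\geq1-\eta$, this proves the claim for large $N$.

\medskip
(ii) Whatever her own instruction, a user's expected material payoff is within $(R-o)/N$ of $o+a(j)g(m')$. Use the marked individual from the proof of Lemma \ref{lem:gap}. With probability $1/(N-1)$, he is the opponent, and this case contributes $O(1/N)$ to the gap. With probability $(n-2)/(N-1)$, he is elsewhere in the block. Changing his type from $\tau$ to $\theta$ then raises the probability that he instructs $C$ by $p_\theta-p_\tau$. Uniformly in $k$, we obtain $\Delta(k)=\Delta^1(k)+O(1/N)$, where
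\[
\Delta^1(k)=\frac{n-2}{N-1}\,(p_\theta-p_\tau)\,\frac{\eta}{L}\,\E\big[g(m')\mathbf 1\{J'_k\in I\}\big]\geq0.
\]
Here $J'_k$ counts the $C$ instructions of the remaining $n-3$ members of the block.

Bound $g$ below by $g_0$ and average over $k$ as in Lemma \ref{lem:gap}. The count becomes $\mathrm{Bin}(n-3,\,xp_\theta+(1-x)p_\tau)$, to which \eqref{eq:window} applies. Thus \eqref{eq:three} holds with $\Delta^1$ in place of $\Delta^0$, with $c_1=3\alpha(p_\theta-p_\tau)g_0/32$, and with a new constant $c_2$. The rest of the proof of \eqref{eq:takeover} uses only \eqref{eq:three}, $\E_tY_t=0$ and $U_t\geq0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:general}}

(i) Normalize the utility $u_i$ of each type $i$ so that $\sum_\omega u_i(\omega)=0$ and $\sum_\omega u_i(\omega)^2=1$. The normalized utilities are distinct unit vectors. Define the lottery
\[
\ell_i(\omega)=\frac{1+u_i(\omega)}{|\Omega|}.
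\]
Type $i$ obtains expected utility $\langle u_i,u_{i'}\rangle/|\Omega|$ from $\ell_{i'}$. By the Cauchy--Schwarz inequality, this is uniquely maximized at $i'=i$.

Let $\varepsilon=1/N$, and ask each user to report a type. For each match, let $j$ count the reports of the chosen type among the other $n-2$ members of the block. Let $a$ be the forecast rule for that type's share. The AI then proceeds as follows.
\begin{itemize}
\item With probability $\varepsilon$ for each of the two users, it draws the outcome, as seen by that user, from the lottery for her reported type.
\item With the remaining probability, it uses an action pair whose average payoff is $\bar w$ with probability $a(j)$, and one whose average payoff is $\underline w$ otherwise. A fair coin assigns the two roles.
\end{itemize}
A user's report affects her own match only through her own lottery, so truthful reporting is strictly dominant.

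Let $\Delta$ be the fitness of the chosen type minus the average fitness of all other individuals. The share of the chosen type satisfies \eqref{eq:selection} with $\gamma_t=\alpha$, and its realized number is binomial. Apart from the lotteries, a user earns $f(j)=\underline w+a(j)W$. Lemma \ref{lem:gap} therefore holds with $W$ in place of $R-o$ and the range of material payoffs in place of $T-S$, uniformly over the composition of the other types. With these replacements, the proofs of \eqref{eq:takeover} and Proposition \ref{prop:speed}(iii) apply unchanged.

\medskip
(ii) In the proof of Proposition \ref{prop:speed}(i), let $\xi_i$ indicate any type other than the selfish one, and condition on the full composition instead of on $k$. A selfish individual can copy each other type, and hence any mixture of them. That proof and the proof of part (ii) therefore apply. If $W=0$, the combined share of the other types is a nonnegative supermartingale. The probability that it tends to one is then at most its initial value. \hfill$\square$

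\end{document}
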